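# Power Maps Are Free, Everything Else Is Polynomial: Sharp Loss Bounds for Draft-Tree Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A speculative decoder selects $K$ nodes of a candidate tree using scores that distort the true acceptance probabilities. A recent theorem states that, among continuous increasing distortions, only the power maps leave best-first selection unchanged. It does not say what other maps cost, or whether another selection rule could tolerate them. We answer both questions. For every map $g$, with no continuity or monotonicity assumption, the worst-case loss of best-first selection in tokens per verification pass is $K^{\theta(g)+o(1)}$. The exponent $\theta(g)$ is explicit and vanishes only for power maps. No other rule avoids a polynomial loss: on increasing maps with $\theta(g)\le\varepsilon\le1/6$, the best exponent achievable by any randomized rule lies between $\varepsilon-3\varepsilon^2$ and $\varepsilon$. Finally, the smallest loss of a rule that is invariant under all continuous increasing maps is
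$$(e+o(1))\,\frac{K}{\sqrt{\log_2K}\;2^{\sqrt{2\log_2K}}}.$$
One fixed tree of sibling ranks attains this bound.

## 1 Introduction

In tree-based speculative decoding, the target model checks many possible continuations in one forward pass (Leviathan et al., 2023; Miao et al., 2024). The usual way to choose them is *best-first allocation*: multiply edge scores along root paths and keep the $K$ nodes with the largest products. This is optimal if the scores equal the conditional acceptance probabilities (Chen et al., 2024). In practice the scores are drafter confidences or retrieval counts, which are miscalibrated.

Anonymous (2026, Theorem 1) showed that a continuous, strictly increasing map of the scores preserves every best-first tree exactly when it is a power $p\mapsto p^\alpha$. The proof finds a near-tie that any other map resolves differently. Changing a near-tie costs almost nothing, so the theorem leaves open that some other maps are always within one percent of optimal. The same paper has an example with a factor-$K$ loss, but there the scores are designed for the example. Both results concern a single allocation rule. We ask: *how much does a given distortion cost, and how much of that cost can any rule avoid?*

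**The cost of a map.** Write $g(p)=p^{r(p)}$, so that power maps are those with constant $r$. If $g(1)=1$ and $r$ has infimum $a$ and supremum $b$, best-first allocation loses a factor $K^{1-a/b+o(1)}$ in the worst case. Every map is therefore either lossless or polynomially lossy.

**The cost of invariance.** A rule that reads only the order of the scores is unaffected by every increasing map. We find the optimal worst-case loss of such rules, including its leading constant. It is $K^{1-o(1)}$, although it is smaller than $K$ by more than any power of $\log K$.

**Contributions.**

- **Exact exponent.** We determine the loss exponent of best-first allocation for every map and every family of source-dependent maps. The power-map characterization is the case of exponent zero (Section 2.2).
- **All allocators.** Polynomial loss is unavoidable arbitrarily close to the power maps, and the best-first exponent is optimal there to first order (Section 2.3).
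- **Optimal invariant allocation.** We prove asymptotically matching upper and lower bounds for rules that must tolerate every increasing map (Sections 2.4 and 3).

## 2 What a distorted score costs

### 2.1 Setup

An *instance* is a finite rooted tree $\mathcal C$ with a probability $p_u\in(0,1]$ on the edge entering each non-root node $u$. The probabilities of any set of siblings sum to at most one. Let $P(u)$ be the product of the probabilities on the path to $u$, with $P(\mathrm{root})=1$.

A *draft tree* $\mathcal T\subseteq\mathcal C$ consists of the root and at most $K$ other nodes, and is closed under taking ancestors. The expected number of tokens that it yields in one verification pass is
$$\tau(\mathcal T)=\sum_{u\in\mathcal T}P(u). \tag{1}$$
The root's term counts the token supplied by the target, and $E=\tau-1$ counts accepted draft tokens. Their maxima over draft trees are $\tau^\star$ and $E^\star$.

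An *allocator* $A$ receives $\mathcal C$, edge scores $\widehat p_u\in(0,1]$ and $K$, and returns a draft tree. It may be randomized and has no computational limits. Its *loss* under a map $g:(0,1]\to(0,1]$ is
$$L_K(A,g)=\sup_{(\mathcal C,p)}\frac{\tau^\star}{\mathbb E\,\tau\big(A(\mathcal C,g\circ p,K)\big)}\in[1,K+1]. \tag{2}$$
We call $A$ *invariant under $g$* if replacing any scores $\widehat p$ by $g\circ\widehat p$ leaves the law of its output unchanged. The class of continuous, strictly increasing maps is denoted by $\mathcal G$.

Let $\widehat P(u)$ be the product of the scores on the path to $u$. Best-first allocation, $\mathrm{BF}$, returns the root and the $K$ other nodes with the largest $\widehat P$, or all nodes if there are fewer. Ties follow a fixed order with shallower nodes first. We use the following standard fact.

**Lemma 1 (Best-first allocation).** *The output of $\mathrm{BF}$ is a draft tree, and for every $\beta>0$ it maximizes $\sum_{u\in\mathcal T}\widehat P(u)^\beta$ among draft trees.*

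### 2.2 Every map other than a power loses polynomially

For an arbitrary $g:(0,1]\to(0,1]$, define
$$a=\inf_{0<p<1}\frac{\ln g(p)}{\ln p},\qquad b=\sup_{0<p<1}\frac{\ln g(p)}{\ln p},\qquad
\theta(g)=\begin{cases}1-a/b&\text{if }g(1)=1\text{ and }0<b<\infty,\\ 1&\text{otherwise.}\end{cases} \tag{3}$$

**Theorem 1 (Loss exponent).** *For every map $g:(0,1]\to(0,1]$,*
$$L_K(\mathrm{BF},g)\le(K+1)^{\theta(g)}\ \text{ for all }K,\qquad\text{and}\qquad \lim_{K\to\infty}\frac{\ln L_K(\mathrm{BF},g)}{\ln K}=\theta(g).$$
*In particular, the following are equivalent:*

1. *$g(p)=p^\alpha$ for some $\alpha>0$;*
2. *$\mathrm{BF}$ is invariant under $g$;*
3. *$L_K(\mathrm{BF},g)=K^{o(1)}$ along some unbounded sequence of budgets.*

For $g\in\mathcal G$, the equivalence of the first two statements is the characterization of Anonymous (2026). The third shows that relaxing exact invariance to any subpolynomial approximation admits no new map. The proof (Appendix A) uses no functional equation, and its hard instances are binary trees with $O(K)$ nodes.

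**Corollary 1 (Common calibration errors).** *Adding a constant $\delta$ to every logit gives $\theta=1-e^{-|\delta|}$. Dividing every logit by a positive temperature $T\ne1$ gives $\theta=1$. So does any per-edge discount $g(p)=\gamma p$ with $0<\gamma<1$.*

**Corollary 2 (Several sources).** *Suppose that each edge carries a source label $s$ and has score $g_s(p_u)$, and take the worst case over labels as well. Define $\theta$ by (3), with the infimum and supremum taken over all sources and with $g_s(1)=1$ required of each. Then the bound and the limit in Theorem 1 hold with this $\theta$.*

For example, sources that report $p$ and $p^2$ are each lossless alone, but together lose $K^{1/2+o(1)}$.

### 2.3 No allocator tolerates a neighborhood of the power maps

An allocator that knows an increasing $g$ can invert it. One that knows only that $g$ is close to a power map could try to spread its budget over the possibilities. This gains little.

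**Theorem 2 (Lower bound for all allocators).** *Let $0<\varepsilon\le1/6$. For every allocator $A$, which may depend on $\varepsilon$, there is a single map $g\in\mathcal G$ with $p^{1/(1-\varepsilon)}\le g(p)\le p$ for all $p$ such that*
$$L_K(A,g)\ge K^{\varepsilon-3\varepsilon^2}$$
*for all $K$ outside a set of natural density zero.*

These maps have $\theta(g)\le\varepsilon$, so best-first allocation loses at most $(K+1)^\varepsilon$ on them. The ratio of the two exponents tends to one as $\varepsilon\to0$.

### 2.4 Full invariance costs almost the whole budget

Now let $g$ range over all of $\mathcal G$. The scores still reveal the true order of all edge probabilities, across depths and branches.

**Theorem 3 (Price of invariance).** *As $K\to\infty$,*
$$\inf_A\,\sup_{g\in\mathcal G}L_K(A,g)=(e+o(1))\,\frac{K}{\sqrt{\log_2K}\;2^{\sqrt{2\log_2K}}}. \tag{4}$$
*The infimum is over all randomized allocators. The asymptotic value is attained by a deterministic allocator that reads only the order within each set of siblings.*

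If $A$ is invariant under all of $\mathcal G$, then $L_K(A,g)=L_K(A,\mathrm{id})$ for every $g\in\mathcal G$. Such an allocator therefore suffers at least the loss (4) even when it is given the true probabilities. The theorem also shows that randomization and comparisons between non-sibling edges improve the optimal guarantee by only a factor $1+o(1)$.

## 3 Allocating from ranks

**Rank words.** Sort each set of siblings by decreasing score, breaking ties in a fixed order. Name each node by the word $i_1\cdots i_d$ of ranks on its path. Define the *weight* of a word by $w(\varnothing)=0$ and $w(ui)=i\,(w(u)+1)$, so that
$$w(i_1\cdots i_d)=\sum_{j=1}^d\prod_{l=j}^d i_l. \tag{5}$$
A correctly ranked $i$-th child has conditional probability at most $1/i$. Hence a word of large weight can be likely only if its ancestors and their siblings already yield many tokens.

**The rank tree.** Let $N(m)$ count the words of weight at most $m$, including the empty word. Splitting by the last letter gives
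$$N(m)=1+\sum_{i=1}^m N(\lfloor m/i\rfloor-1),$$
so $N(0),N(1),\ldots=1,2,4,7,12,18,28,39,\ldots$. Let $m_K$ be the largest $m$ with $N(m)\le K+1$. The *rank tree* consists of all nodes of $\mathcal C$ of weight at most $m_K$. It is a draft tree because weights increase along paths.

**Proposition 1 (Guarantee at every budget).** *Suppose that $p_u>p_v$ implies $\widehat p_u>\widehat p_v$ for all siblings $u,v$. Then, for every $K\ge1$, the rank tree $\mathcal T$ satisfies*
$$E^\star\le(1+K/m_K)\,E(\mathcal T),\qquad \tau^\star\le(1+K/m_K)\,\tau(\mathcal T).$$

At $K=31$ the factor is below $6.2$. Under the same hypothesis, best-first allocation can lose a factor arbitrarily close to $31$ in $E$ (Anonymous, 2026, Proposition 1).

**Why it is optimal.** The lower bound hides a long, certain continuation below a random word whose weight is slightly above $m_K$. There are too many such words to follow each one far. A binary-search arrangement of the scores makes all these possibilities induce the same order on the edges.

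## 4 Related work

**Draft trees under imperfect scores.** The closest work is Anonymous (2026), from which we take the model and the use of a long copied run as a hard instance. That paper and Lee & Eo (2026) bound additive regret by score errors over the symmetric difference of two trees. Kobus & Gündüz (2025) identify optimal draft trees with Tunstall trees. Pankratov & Alistarh (2025) and Pan (2026) obtain accepted lengths of order $\log K$, governed by entropy or cross-entropy, under assumptions on the source. Our bounds are multiplicative and hold in the worst case, which includes nearly deterministic runs. Huang et al. (2026) prove a lower bound for trees built from a different kind of partial information, position-wise marginals.

**Invariance and ordinal information.** Power maps play a similar role in guesswork. Two memoryless sources order strings identically exactly when they lie in one tilted family (Beirami et al., 2018), and Salamatian et al. (2019) quantify the cost of other mismatches. Theorem 3 is a distortion bound in the sense of Procaccia & Rosenschein (2006). Static trees indexed by rank appear in Sequoia (Chen et al., 2024), where they are optimized for known positional acceptance rates.

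**Proof techniques.** The lower bounds in Theorems 2 and 3 average over instances, following Yao (1977). The score arrangement in Theorem 3 adapts the classical binary-search adversary for thresholds in online learning (Littlestone, 1988). The recurrence for $N$ is the one that Goldberg & Livshits (1968) found for the size of minimal universal rooted trees. Counts of this type belong to Mahler's partition problem (de Bruijn, 1948). We claim no novelty for the counting method, and Appendix B proves the estimates that we need.

## 5 Conclusion

The worst-case loss of best-first allocation is governed by one number, the relative spread of $\ln g(p)/\ln p$. Any spread causes a polynomial loss, and when the spread is small no allocator has a substantially better exponent. Invariance under all increasing maps is achievable, at the price given by (4).

**Limitations.** The lower bounds use deep trees and large budgets, and do not predict losses on real traces. The second-order term in Theorem 2 remains open, as does the best exponent for larger $\varepsilon$. All our lower bounds, and both directions of Theorem 3, also hold with $E$ in place of $\tau$. For $E$, the upper-bound argument of Theorem 1 gives $E^\star\le K^\theta E^{1-\theta}$, which bounds the ratio by $K^\theta$ only when $E\ge1$.

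## References

Anonymous. Frequencies rank, probabilities allocate: Calibrated draft trees for drafter-free speculative decoding. arXiv:2612.31111, 2026.

A. Beirami, R. Calderbank, M. Christiansen, K. Duffy, and M. Médard. A characterization of guesswork on swiftly tilting curves. arXiv:1801.09021, 2018.

Z. Chen, A. May, R. Svirschevski, Y. Huang, M. Ryabinin, Z. Jia, and B. Chen. Sequoia: Scalable and robust speculative decoding. In *NeurIPS*, 2024.

N. G. de Bruijn. On Mahler's partition problem. *Indagationes Mathematicae*, 10, 1948.

M. K. Goldberg and É. M. Livshits. On minimal universal trees. *Mathematical Notes*, 4(3):713–717, 1968.

H. Huang, J. Kang, L. Yang, X. Yang, and B. Zhang. Multi-future drafting: Mixture block drafters for tree-verified speculative decoding. arXiv:2611.13017, 2026.

S. Kobus and D. Gündüz. Speculative sampling via exponential races. arXiv:2504.15475, 2025.

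J. Lee and S. Eo. CAST: Cost-aware speculative trees from one-pass block drafters. arXiv:2610.00321, 2026.

Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from transformers via speculative decoding. In *ICML*, 2023.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

X. Miao et al. SpecInfer: Accelerating large language model serving with tree-based speculative inference and verification. In *ASPLOS*, 2024.

T. Pan. The budget decides the drafter: Cross-entropy rates for speculative decoding. arXiv:2612.04869, 2026.

S. Pankratov and D. Alistarh. Speculative decoding speed-of-light: Optimal lower bounds via branching random walks. arXiv:2512.11718, 2025.

A. D. Procaccia and J. S. Rosenschein. The distortion of cardinal preferences in voting. In *Cooperative Information Agents*, 2006.

S. Salamatian, L. Liu, A. Beirami, and M. Médard. Mismatched guesswork. arXiv:1907.00531, 2019.

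A. C.-C. Yao. Probabilistic computations: Toward a unified measure of complexity. In *FOCS*, 1977.

## A Proofs

**Conventions.** A *tail* is a path of $K$ edges of probability one. Its *tail nodes* are the $K$ nodes that these edges enter. Implied constants never depend on $K$.

**Lemma 1.** A parent has $\widehat P$ at least that of its child and wins a tie, so the selected set is closed under ancestors. It contains the largest values of $\widehat P^\beta$, all of which are positive. □

**Theorem 1 and Corollary 2.** We treat a family $(g_s)$. Theorem 1 is the case of one source.

*Upper bound.* For $\theta=1$ the bound is trivial. Otherwise $0<a\le b<\infty$, and $p^b\le g_s(p)\le p^a$ for all $s$ and all $p\in(0,1]$. Put $\kappa=b/a=1/(1-\theta)$. Multiplying along paths gives $P^\kappa\le\widehat P^{1/a}\le P$.

Let $\widehat{\mathcal T}$ be the best-first tree and $\mathcal T^\star$ an optimal tree. By Lemma 1,
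$$\tau(\widehat{\mathcal T})\ge\sum_{u\in\widehat{\mathcal T}}\widehat P(u)^{1/a}\ge\sum_{u\in\mathcal T^\star}\widehat P(u)^{1/a}\ge\sum_{u\in\mathcal T^\star}P(u)^\kappa .$$
Since $|\mathcal T^\star|\le K+1$, Hölder's inequality gives $\tau^\star\le(K+1)^\theta\,\tau(\widehat{\mathcal T})^{1-\theta}$. The bound follows because $\tau(\widehat{\mathcal T})\ge1$.

For the lower bound we may assume $\theta>0$. Then one of the following two cases applies.

*Lower bound when every $g_s(1)=1$ and $a<b\le\infty$.* Choose sources $s,s'$ and $x,y\in(0,1)$ with $g_s(x)=x^r$, $g_{s'}(y)=y^{r'}$ and $0\le r<r'$. The choice can make $1-r/r'$ arbitrarily close to $\theta$.

For $K\ge2$, let $i$ be the least integer with $x^i\le1/K$, and let $j$ be the least integer with $y^{r'j}<x^{ri}$. Both are positive and $O(\log K)$. By their minimality,
$$y^j\ge y\,x^{ir/r'}\ge y\,(x/K)^{r/r'}\ge xy\,K^{-r/r'}.$$

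Give the root two children, both with probability $1/2$ and source $s$. Below the first, put a path of $i$ edges with probability $x$ and source $s$, followed by a tail. Below the second, put a path of $j$ edges with probability $y$ and source $s'$, followed by a tail.

The $K$ nodes of the first tail have $\widehat P=g_s(1/2)\,x^{ri}$. This exceeds the value $g_s(1/2)\,y^{r'j}$ on the second tail. So $\mathrm{BF}$ selects no node of the second tail, and
$$\tau(\widehat{\mathcal T})\le1+\frac1{2(1-x)}+\frac1{2(1-y)}+\frac{Kx^i}2=O(1).$$
Following only the second branch gives $\tau^\star\ge(K-j-1)y^j/2=\Omega(K^{1-r/r'})$. Hence $\liminf_K\ln L_K/\ln K\ge1-r/r'$, and therefore the lower limit is at least $\theta$.

*Lower bound when some $g_s(1)<1$, or every $g_s$ is identically one.* Here $\theta=1$. Use a single such source on all edges, and put $\gamma=g_s(1)$, $\sigma=g_s(1/2)$ and $d=\lceil\log_2K\rceil$. Give the root two children of probability $1/2$. Attach a tail to the first. To the second, attach a complete binary tree of depth $d$ whose edges have probability $1/2$.

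The binary tree has at least $K$ leaves, each at depth $d+1$ and with $\widehat P=\sigma^{d+1}$. If $\gamma<1$, the $k$-th tail node has $\widehat P=\sigma\gamma^k$, so it is not selected when $k>d\ln\sigma/\ln\gamma$. If $g_s$ is identically one, the tie rule excludes all nodes deeper than $d+1$.

In both cases $\widehat{\mathcal T}$ has depth $O(\log K)$. Each depth carries total probability at most one, so $\tau(\widehat{\mathcal T})=O(\log K)$. The first branch gives $\tau^\star\ge K/2$, so $L_K=\Omega(K/\log K)$.

*Equivalences.* A power map preserves the order of path products, including ties, so statement 1 implies statement 2. Applying statement 2 with $\widehat p=p$ and using Lemma 1 gives $L_K=1$, which implies statement 3. By the limit just proved, statement 3 forces $\theta(g)=0$. This means $g(1)=1$ and $0<a=b<\infty$, which is statement 1. □

**Corollary 1.** Put $z=(1-p)/p$, and extend the logit maps by $g(1)=1$. For a shift,
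$$\frac{\ln g(p)}{\ln p}=\frac{\ln(1+cz)}{\ln(1+z)},\qquad c=e^{-\delta}.$$
By Bernoulli's inequality this ratio lies between $1$ and $c$. It tends to $c$ as $z\to0$ and to $1$ as $z\to\infty$. Hence $a/b=e^{-|\delta|}$.

For a temperature, the ratio is $\ln(1+z^{1/T})/\ln(1+z)$, which tends to $0$ or $\infty$ as $z\to0$. A discount has $g(1)<1$. □

**Theorem 2.** Set
$$\kappa=\frac1{1-\varepsilon},\quad \ell=\ln\frac1\varepsilon,\quad C=\frac\ell\varepsilon,\quad B=\lceil\varepsilon^{-2}\rceil,\quad \rho=e^{-C}\Big(1+\frac{1/\varepsilon-1}B\Big).$$
Then $e^{-C}\le\rho\le e^{\varepsilon-C}$. Using $\ln\kappa\le\varepsilon/(1-\varepsilon)$ and $\varepsilon\le1/6$, we get
$$\varepsilon\ln(\kappa^B\rho)\le\frac{1+\varepsilon^2}{1-\varepsilon}+\varepsilon^2-\ell<1.3-\ln6<0. \tag{6}$$

*A random map.* Define $d_1=1$ and $d_{k+1}=\lfloor\kappa d_k\rfloor+1$. Then $d_{k+1}>\kappa d_k$ and $d_k\le\kappa^k/(\kappa-1)$. Put $\sigma_k=C/d_k$.

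Let $\omega_1,\omega_2,\ldots$ be independent and uniform on $\{1,\ldots,B\}$. Call an index $k$ *favored* if $k=(i-1)B+\omega_i$ for some $i\ge1$. Put $t_k=\sigma_k/\kappa$ if $k$ is favored, and $t_k=\sigma_k$ otherwise. Since $\sigma_{k+1}<\sigma_k/\kappa$, the sequence $t_k$ decreases strictly to zero.

Let $G_\omega$ interpolate linearly between the points $(t_k,\sigma_k)$ and $(2C,2C)$. Set $G_\omega(0)=0$, and $G_\omega(t)=t$ for $t\ge2C$. This function is continuous and strictly increasing. It satisfies $t\le G_\omega(t)\le\kappa t$, because all interpolation points do. Thus $g_\omega(p)=\exp(-G_\omega(-\ln p))$ belongs to $\mathcal G$ and satisfies $p^\kappa\le g_\omega(p)\le p$.

*The instance.* Let $n$ be the least integer with $(B/\rho)^n\ge K$. Take $K$ large enough that $n\ln B\ge2C$. A *segment of type $k$* is a path of $d_k$ edges, each of probability $e^{-t_k}$.

For every $v\in\{1,\ldots,B\}^n$, give the root a child of probability $B^{-n}$. Below that child put $n$ consecutive segments, the $i$-th of type $(i-1)B+v_i$, followed by a tail.

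Under $g_\omega$, root edges have score $B^{-n}$, edges of type $k$ have score $e^{-\sigma_k}$, and tail edges have score one. Neither the tree nor the scores depend on $\omega$. The allocator's output $\mathcal T$ is therefore independent of $\omega$.

*Value of the allocator.* The product of probabilities along the $i$-th segment of branch $v$ is $e^{-C/\kappa}=e^{-C}/\varepsilon$ if $v_i=\omega_i$, and $e^{-C}$ otherwise. For fixed $v$, these $n$ products are independent with mean $\rho$. The expected total probability of all segment nodes is therefore at most
$$\sum_{i=1}^n d_{iB}\,\rho^{i-1}\le\frac{\kappa^B}{\kappa-1}\sum_{i\ge0}(\kappa^B\rho)^i,$$
which is a finite constant by (6).

Each tail node has expected probability $(\rho/B)^n\le1/K$. By independence, the tail nodes of $\mathcal T$ contribute at most one in expectation. The root and its children contribute at most two. Let $X_K(\omega)$ be the expectation of $\tau(\mathcal T)$ over the allocator's randomness. We have shown that
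$$\mathbb E_\omega X_K=O(1). \tag{7}$$

*Value of the optimum.* Consider the branch $v=(\omega_1,\ldots,\omega_n)$. It has $O(\kappa^{nB})$ nodes before its tail. By (6) and the minimality of $n$,
$$\kappa^{nB}\le\rho^{-n}\le(B/\rho)\,KB^{-n}=o(K).$$
So for large $K$ a draft tree can contain at least $K/2$ tail nodes of this branch. Using $K>(B/\rho)^{n-1}$, we obtain for every $\omega$
$$\tau^\star\ge\frac K2\Big(\frac{e^{-C}}{B\varepsilon}\Big)^n\ge\frac\rho{2B}\Big(\frac{e^{-C}}{\rho\varepsilon}\Big)^n\ge\frac\rho{2B}\,e^{n(\ell-\varepsilon)}.$$
Now $n\ge\ln K/(C+\ln B)$ and $\ln B\le2\ell+\varepsilon^2$. Hence $\tau^\star=\Omega(K^\eta)$, where
$$\eta=\frac{\ell-\varepsilon}{\ell/\varepsilon+2\ell+\varepsilon^2}\ge\varepsilon\Big(1-2\varepsilon-\frac{\varepsilon+\varepsilon^3}\ell\Big)>\varepsilon-3\varepsilon^2.$$
The last inequality uses $\ell\ge\ln6>1+\varepsilon^2$.

*One map for almost all budgets.* By (7), the sum $W(\omega)=\sum_K X_K(\omega)/(K\ln^2K)$, taken over all large $K$, has finite mean. Fix an $\omega$ for which it is finite, and fix $0<\delta<\eta-(\varepsilon-3\varepsilon^2)$.

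Each $K\le M$ with $X_K>K^\delta$ contributes at least $M^{\delta-1}/\ln^2M$ to $W$. There are thus at most $WM^{1-\delta}\ln^2M=o(M)$ such budgets. For every other sufficiently large $K$, we have $L_K(A,g_\omega)=\Omega(K^{\eta-\delta})$, which eventually exceeds $K^{\varepsilon-3\varepsilon^2}$. □

**Proposition 1.** Assume $\mathcal T\ne\mathcal C$, since otherwise the claim is immediate. Among the nodes outside $\mathcal T$ with the largest $P$, choose $u=i_1\cdots i_d$ of least weight. Then $E^\star\le E(\mathcal T)+KP(u)$.

Siblings are sorted by true probability, so a child of rank $i$ has conditional probability at most $1/i$. Hence, for $1\le j\le d$ and $1\le i\le i_j$,
$$P(i_1\cdots i_{j-1}i)\ge P(i_1\cdots i_j)\ge P(u)\prod_{l>j}i_l.$$
The nodes on the left are distinct, and by (5) their total probability is at least $w(u)P(u)$.

Each of them other than $u$ has probability at least $P(u)$ and weight less than $w(u)$. By the choice of $u$, it lies in $\mathcal T$. Therefore
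$$E(\mathcal T)\ge(w(u)-1)P(u)\ge m_KP(u).$$
This proves the bound for $E$, and adding one to each side gives the bound for $\tau$. □

**Theorem 3.** Put
$$s=\sqrt{2\log_2K},\qquad \mu=\frac{s\,2^s}{e\sqrt2},$$
so that the right side of (4) is $(1+o(1))K/\mu$. We use the following estimates, which are proved in Appendix B.

**Lemma 2 (Counting words).** *Fix $c>0$ and let $K\to\infty$.*

*(a) If $c<1$, then $N(\lfloor c\mu\rfloor-1)=o(K)$.*

*(b) Let $c>1$ and $j=\lfloor s-2\log_2s\rfloor-1$. Let $U$ be the set of words over $\{1,2\}$ that end in $2$, contain exactly $j$ twos, and have weight at most $c\mu+2^{j+1}$. Then $K/|U|=o(\mu)$.*

*Upper bound.* Part (a) gives $m_K\ge(1-o(1))\mu$. Every $g\in\mathcal G$ preserves sibling order, and $\mu=o(K)$. Proposition 1 therefore bounds the loss of the rank tree by $(1+o(1))K/\mu$, uniformly in $g$.

*The scores for the lower bound.* Fix $c>1$, take $j$ and $U$ from part (b), and let $K$ be large. Let $\mathcal C$ be the tree of all words over $\{1,2\}$ of length at most $K$.

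Assign the interval $[0,1]$ to the root. Assign the left and right halves of the interval of $v$ to $v1$ and $v2$, respectively. Let $x(v)$ be the midpoint of the interval of $v$. These midpoints are distinct. At each internal node $v$, give the edge to $v2$ the score $\widehat q(v)=(1-x(v))/2$, and give the edge to $v1$ the score $1-\widehat q(v)$.

Fix an allocator $A$. Let $\mathcal T$ be its output on this input, and let $R=\sup_{g\in\mathcal G}L_K(A,g)$.

*The probabilities.* Every $u\in U$ has length $|u|\le w(u)=O(\mu)=o(K)$. Extend it to the leaf $\bar u=u1^{K-|u|}$, and define for internal nodes $v$
$$q_u(v)=\begin{cases}1/2&\text{if }x(v)<x(\bar u),\\0&\text{if }x(v)>x(\bar u).\end{cases}$$
Let $P_u$, $\tau_u$ and $\tau_u^\star$ refer to probability $q_u(v)$ on the edge to $v2$ and $1-q_u(v)$ on the edge to $v1$. We claim that
$$\tau_u^\star\le R\;\mathbb E\,\tau_u(\mathcal T)\qquad\text{for every }u\in U. \tag{8}$$

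To see this, replace $q_u$ by $(1-\lambda)q_u+\lambda\widehat q$ with $0<\lambda<1$. Like $\widehat q$, this function takes values in $(0,1/2)$ and decreases strictly with $x(v)$. The resulting edge probabilities form a valid instance, and they are in the same strict order as the scores. Linear interpolation, with endpoints $(0,0)$ and $(1,1)$, gives a map in $\mathcal G$ that sends each probability to its score. So (8) holds for the perturbed instance. Since $\mathcal C$ is finite, letting $\lambda\to0$ proves the claim.

*Value of the optimum.* If the path to $\bar u$ goes from $v$ to $v1$, then $x(\bar u)<x(v)$. That edge has probability one and its sibling has probability zero. If the path goes from $v$ to $v2$, then $x(\bar u)>x(v)$, and both edges have probability $1/2$. Thus every node of the ray $\mathcal R_u=\{u1^k:0\le k\le K-|u|\}$ has probability $2^{-j}$, and
$$\tau_u^\star\ge2^{-j}(K-O(\mu)).$$

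*Value of the allocator.* The nodes with $P_u>0$ fall into three groups.

- The proper ancestors of $u$ have total probability $2^{-j}w(u)$, by (5).
- The ray $\mathcal R_u$ contributes $2^{-j}|\mathcal T\cap\mathcal R_u|$ to $\tau_u(\mathcal T)$.
- The remaining nodes lie in the $j$ subtrees rooted at nodes $v1$ for which the path goes from $v$ to $v2$.

Every node $v'$ of such a subtree has $x(v')<x(v)<x(\bar u)$, so all edges within the subtree have probability $1/2$. Suppose that its root has probability $\pi$. Its first $\lceil\log_2K\rceil$ levels carry probability $\pi$ each, and every deeper node has probability at most $\pi/K$. It therefore contributes at most $\pi(\log_2K+2)$ to $\tau_u(\mathcal T)$. The values of $\pi$ are $2^{-1},\ldots,2^{-j}$, whose sum is less than one. Altogether,
$$2^j\tau_u(\mathcal T)\le w(u)+|\mathcal T\cap\mathcal R_u|+2^j(\log_2K+2).$$

The rays are pairwise disjoint and avoid the root, because every word in $U$ ends in $2$. Hence $\sum_{u\in U}|\mathcal T\cap\mathcal R_u|\le K$. Averaging (8) over $U$ gives
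$$R\ge\frac{K-O(\mu)}{c\mu+K/|U|+2^j(\log_2K+4)}.$$
Here $K/|U|=o(\mu)$ by Lemma 2(b). Also $2^j\le2^s/s^2$ and $\log_2K=s^2/2$, so the last term in the denominator is $O(2^s)=o(\mu)$. Thus $R\ge K/((c+o(1))\mu)$, uniformly over allocators. Letting $c\downarrow1$ completes the proof. □

## B Counting rank words

**Lemma 2.** Put $z=c\mu$ and
$$F_n=\frac{z^n}{n!\,2^{n(n-1)/2}}=K\,c^n\,\frac{(s/e)^n}{n!}\,2^{-(n-s)^2/2}. \tag{9}$$
The second expression follows from $K=2^{s^2/2}$ and the definition of $\mu$.

A word with exactly $j$ letters larger than one has a unique form $1^{k_j}h_j\cdots1^{k_1}h_11^{k_0}$, with $h_l\ge2$ and $k_l\ge0$. Put $H_l=h_1\cdots h_l$ and $H_0=1$. By (5), the weight of the word satisfies
$$w+1=\sum_{l=0}^j(k_l+1)H_l. \tag{10}$$

*Part (a).* We count the words with $w+1\le z$. Fix $h_1,\ldots,h_j$ and put $n=j+1$. The unit cubes $\prod_l[k_l,k_l+1)$ of these words are disjoint. By (10), they lie in the simplex $\{y\in\mathbb R_{\ge0}^{n}:\sum_lH_ly_l\le z\}$, whose volume is
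$$\frac{z^n}{n!}\prod_{l=1}^jh_l^{-(j-l+1)}.$$
To sum over the letters, use
$$\sum_{2\le h\le z}\frac1h\le\ln z,\qquad \sum_{h\ge2}h^{-r}\le2^{-r}+\int_2^\infty t^{-r}\,dt=2^{-r}\,\frac{r+1}{r-1}\quad(r\ge2).$$
The factors $(r+1)/(r-1)$ for $2\le r\le j$ have product $j(j+1)/2$. So for $j\ge1$ there are at most $n(n-1)F_n\ln z$ words. For $j=0$ there are at most $F_1$.

Since $s^n/n!\le e^s$, equation (9) gives, for large $K$,
$$N(\lfloor z\rfloor-1)\le\ln z\sum_{n\ge1}n^2F_n\le Kc^s\ln z\sum_{n\ge1}n^2\,(c/e)^{n-s}\,2^{-(n-s)^2/2}.$$
The last sum is $O(s^2)$ because of its Gaussian factor, and $\ln z=O(s)$. The count is therefore $O(s^3c^sK)$, which is $o(K)$ for $c<1$.

*Part (b).* Take all $h_l=2$ and $k_0=0$. By (10), each nonnegative integer vector $(k_1,\ldots,k_j)$ with $\sum_l2^lk_l\le z$ gives a distinct word of $U$. The unit cubes at these vectors cover the simplex $\{y\in\mathbb R_{\ge0}^j:\sum_l2^ly_l\le z\}$. With $n=j+1$, it follows that
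$$|U|\ge\frac{z^j}{j!\,2^{j(j+1)/2}}=\frac{nF_n}z.$$
We have $s-2\log_2s-1\le n\le s$ and $n!\le en(n/e)^n$. Equation (9) then gives
$$\frac{z\,|U|}K\ge\frac{c^n}e\,2^{-(2\log_2s+1)^2/2}.$$
For $c>1$ the right side tends to infinity, so $K/|U|=o(z)=o(\mu)$. □
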